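\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\title[Signature representations for almost all allocations]{Asymptotic signature representations for almost all allocations of non-exchangeable components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\Fb}{\overline{F}}
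\newcommand{\Gb}{\overline{G}}

\begin{document}

\begin{abstract}
Samaniego's signature representation of the system reliability is exact for all coherent systems only when the component states are exchangeable. We study its error over the $n!$ allocations of $n$ given components to the positions of a system. For every joint distribution and every coherent system, the mean square error is at most the largest eigenvalue of the second moment matrix of the normalized component states. As $n\to\infty$, this error vanishes for all systems if and only if the eigenvalue does. We then allow any dependent, non-identical components whose lifetimes have no ties and whose conditional hazard rates are within a constant factor of each other. We characterize the sequences of systems for which, with all such components, the representation and its two companion identities hold asymptotically, uniformly in time, for almost all allocations. They include all systems with a transitive symmetry group whose signature coordinates are uniformly $o(n^{-1/2})$. Here $o$ cannot be replaced by $O$.
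\end{abstract}

\maketitle

\section{Introduction}

Let $n\geqslant 3$ components have positive finite lifetimes $X_1,\ldots,X_n$ with joint c.d.f.\ $F$. Their states at time $t$ form the vector $\bchi(t)\in\{0,1\}^n$, where $\chi_i(t)=1$ if $X_i>t$. A \emph{coherent system} is given by a nondecreasing structure function $\phi\colon\{0,1\}^n\to\{0,1\}$ that depends on each of its variables, and we write $\Phi_n$ for the set of these functions. The system lifetime $T$ has reliability function $\Fb_S(t)=\Pr(T>t)=\E\,\phi(\bchi(t))$.

Put $|\bfx|=\sum_i|x_i|$, and let $\phi_k$ be the mean of $\phi$ on the \emph{level} $\{\bfx\in\{0,1\}^n:|\bfx|=k\}$. The \emph{signature} of the system is the probability vector with coordinates $s_k=\phi_{n-k+1}-\phi_{n-k}$ (Samaniego~\cite{Sam85}, Boland~\cite{Bol01}). Let $X_{1:n}\leqslant\cdots\leqslant X_{n:n}$ be the ordered lifetimes and let $\Fb_{k:n}(t)=\Pr(X_{k:n}>t)$. For continuous i.i.d.\ lifetimes we have the three identities
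\begin{align}
\Fb_S(t)&=\sum_{k=1}^n s_k\,\Fb_{k:n}(t),\label{eq:1}\\
\Pr(T\leqslant X_{k:n})&=s_1+\cdots+s_k,\label{eq:2}\\
\Fb_S(t)&=\sum_{k=1}^n\Pr(T=X_{k:n})\,\Fb_{k:n}(t).\label{eq:3}
\end{align}
Formula \eqref{eq:1} separates the design from the components, and much work has gone into freeing it from the i.i.d.\ assumption.

The identities extend to exchangeable lifetimes without ties \cite{KMS99,NR07}. Marichal, Mathonet, and Waldhauser~\cite{MMW11} determined, for each of them, the distributions under which it holds for all $\phi\in\Phi_n$ (assuming no ties for \eqref{eq:2} and \eqref{eq:3}). For \eqref{eq:1} the condition is that $\bchi(t)$ be exchangeable; see also Dukhovny~\cite{Duk07}. This condition was later expressed through copulas \cite{NF20,NRS21}. It forces the components to be identically distributed, so other tools have been developed for heterogeneous components. These include representations with modified component distributions \cite{NSB11} and the survival signature \cite{CC12}, whose size grows exponentially with the number of component types.

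The exact characterizations do not say whether \eqref{eq:1} is usually far from the truth when exchangeability fails. To make this question precise, call a permutation $\sigma\in\Sym_n$ an \emph{allocation}, and let it put component $i$ at position $\sigma(i)$. The reliability becomes
$$
\Fb_\sigma(t)=\E\,\phi(\sigma\bchi(t)),\qquad\text{where }(\sigma\bfx)_{\sigma(i)}=x_i .
$$
The right-hand side of \eqref{eq:1}, which we denote by $\Gb(t)$, does not depend on $\sigma$. Writing $\E_\sigma$ for the uniform average over $\Sym_n$, we have
\begin{equation}\label{eq:avg}
\Gb(t)=\E\,\phi_{|\bchi(t)|}=\E_\sigma\Fb_\sigma(t).
\end{equation}
Thus $\Gb$ is the reliability of the \emph{average system} of Navarro, Spizzichino, and Balakrishnan~\cite{NSpB10}. We ask when it is also close to the reliability of almost every individual allocation.

We first show that, for every $F$, $\phi$, and $t$,
$$
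\E_\sigma\big(\Fb_\sigma(t)-\Gb(t)\big)^2\leqslant 4\,\kappa\,\Gb(t)\big(1-\Gb(t)\big)\leqslant\kappa,
$$
where $\kappa$ is the largest eigenvalue of the second moment matrix of the centered and normalized state vector (Theorem~\ref{thm:upper}). Conversely, the mean square error tends to zero for all coherent systems only if $\kappa\to0$ (Theorem~\ref{thm:lower}). One eigenvalue therefore replaces the exponentially many equations that express state exchangeability. For lifetimes without ties, Theorem~\ref{thm:all} gives the corresponding criterion for all three identities, uniformly in time.

We then turn to components for which $\kappa$ need not be small. We assume only that there are no ties and that the order of failures is \emph{unpredictable} (Definition~\ref{def:unp}). This holds under any form of dependence if the conditional hazard rates stay within a constant factor of each other. Theorem~\ref{thm:robust} characterizes the sequences of systems that satisfy \eqref{eq:1}--\eqref{eq:3} asymptotically, for almost all allocations, under all unpredictable distributions. Proposition~\ref{prop:max} shows that this class of distributions cannot be enlarged. Theorem~\ref{thm:birn} and Corollary~\ref{cor:main} give conditions that are easy to check. In particular, it suffices that the system have a transitive symmetry group and that
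$$
\max_k s_k=o(n^{-1/2}).
$$
This order is sharp (Example~\ref{ex:sharp}). These last results are limit theorems without a rate, and none of our bounds applies to a prescribed allocation, such as an optimal one.

The proofs use the classical harmonic analysis of the levels \cite{Del73,FM19}. Theorem~\ref{thm:birn} also uses the noise sensitivity theorem of Benjamini, Kalai, and Schramm~\cite{BKS99}, in the form due to Keller and Kindler~\cite{KK13}. Noise sensitivity on levels was studied in \cite{BGS13}, and its connection with the concentration of conditional probabilities appears in \cite{ABGM14}. The closest analogue of Theorems~\ref{thm:upper} and~\ref{thm:lower} that we know is due to Kim and Kim~\cite{KK26}, who characterize the optimal power of non-uniform permutation tests by pairwise conditions. They treat asymptotically linear statistics by a central limit theorem, whereas the structure function here is arbitrary.

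A \emph{random state} is a random element $Z$ of $\{0,1\}^n$, and $Z'$ denotes an independent copy of it. For $\bfx\neq\mathbf{0},\mathbf{1}$ and $p=|\bfx|/n$, define the unit vector
$$
u(\bfx)=\frac{\bfx-p\mathbf{1}}{\sqrt{np(1-p)}},
$$
and put $u(\mathbf{0})=u(\mathbf{1})=0$ and $\rho(\bfx,\bfy)=\langle u(\bfx),u(\bfy)\rangle$. We set
$$
\kappa(Z)=\lambda_{\max}\big(\E\,u(Z)u(Z)^{\top}\big)\in[0,1],
\qquad
\Delta_\phi(Z)=\Var_\sigma\big(\E\,\phi(\sigma Z)\big).
$$
By \eqref{eq:avg}, $\Delta_\phi(\bchi(t))$ is the mean square error of \eqref{eq:1}. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Error of the signature-based representation}

In this section $F$ is arbitrary. We bound $\Delta_\phi(Z)$ from above in terms of $\kappa(Z)$, and then prove a converse.

We need the following standard facts (see \cite[Sections~3 and~9]{FM19} and \cite{Jam78}). For $0\leqslant j\leqslant n/2$, let $H_j$ be the real span of the polynomials $(x_{i_1}-x_{i_2})\cdots(x_{i_{2j-1}}-x_{i_{2j}})$ with distinct indices. It is the absolutely irreducible $\Sym_n$-module of shape $(n-j,j)$, and its dimension is $d_j=\binom nj-\binom n{j-1}$. Restriction to level $k$ is an isomorphism from $\bigoplus_{j\leqslant\min(k,n-k)}H_j$ onto the space of real functions on that level.

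Give each $H_j$ an invariant inner product, identifying $H_1$ with $\mathbf{1}^\perp\subset\R^n$. If $j\leqslant\min(|\bfx|,n-|\bfx|)$, let $v_j(\bfx)\in H_j$ be the vector that represents evaluation at $\bfx$, rescaled to have length one. Otherwise let $v_j(\bfx)=0$. Then $v_j(\sigma\bfx)=\sigma v_j(\bfx)$ and $v_1=u$. Put
$$
Q_j(\bfx,\bfy)=\langle v_j(\bfx),v_j(\bfy)\rangle .
$$

On level $k$ we can write
$$
\phi(\bfx)=\phi_k+\sum_{j\geqslant1}\sqrt{d_j}\,\langle f_{k,j},v_j(\bfx)\rangle,
$$
with $f_{k,j}\in H_j$ and $f_{k,j}=0$ for $j>\min(k,n-k)$. We call $W_j(k)=\|f_{k,j}\|^2$ the \emph{weight of degree $j$} of $\phi$ on level $k$. Schur's orthogonality relations give
\begin{equation}\label{eq:cov}
\Gamma_\phi(\bfx,\bfy):=\Cov_\sigma\big(\phi(\sigma\bfx),\phi(\sigma\bfy)\big)
=\sum_{j\geqslant1}\langle f_{|\bfx|,j},f_{|\bfy|,j}\rangle\,Q_j(\bfx,\bfy).
\end{equation}
In particular $\sum_jW_j(k)=\phi_k(1-\phi_k)$, and
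\begin{equation}\label{eq:var}
\Delta_\phi(Z)=\E\,\Gamma_\phi(Z,Z')=\sum_{j\geqslant1}\big\|\E\big[v_j(Z)\otimes f_{|Z|,j}\big]\big\|^2 .
\end{equation}

The main step is that $\kappa(Z)$ controls every degree, with a constant independent of $j$ and $n$. It is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
For every $j\geqslant1$, every random state $Z$, and every map $w$ from $\{0,1\}^n$ to a Euclidean space,
$$
\big\|\E[v_j(Z)\otimes w(Z)]\big\|^2\leqslant4\,\kappa(Z)\,\E\|w(Z)\|^2 .
$$
\end{lemma}

\begin{theorem}\label{thm:upper}
For every $\phi\in\Phi_n$ and every random state $Z$,
$$
\Delta_\phi(Z)\leqslant4\,\kappa(Z)\,\E\big[\phi_{|Z|}(1-\phi_{|Z|})\big]\leqslant\kappa(Z).
$$
In particular, for every $F$ and every $t>0$,
$$
\E_\sigma\Big(\Fb_\sigma(t)-\sum_{k=1}^ns_k\Fb_{k:n}(t)\Big)^2\leqslant4\,\kappa(\bchi(t))\,\Gb(t)\big(1-\Gb(t)\big).
$$
\end{theorem}

\begin{proof}
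Apply Lemma~\ref{lem:key} to each term of \eqref{eq:var} and sum over $j$. The second statement follows from \eqref{eq:avg} and the concavity of $x(1-x)$.
\end{proof}

\begin{remark}
The bound depends on the design only through its signature. Moreover, the coherent systems with a given signature form a union of $\Sym_n$-orbits. Hence, for fixed components and any fixed signature, the proportion of these systems for which \eqref{eq:1} is wrong by more than $\varepsilon$ at time $t$ is at most $\kappa(\bchi(t))/\varepsilon^2$.
\end{remark}

The next proposition describes two situations in which $\kappa$ is small. The first covers all highly reliable components, however they depend on each other.

\begin{proposition}\label{prop:kappa}
Let $Z$ be a random state.
\begin{enumerate}
\item[(a)] We have $\kappa(Z)\leqslant2\max_i\Pr(Z_i=0)$ and $\kappa(Z)\leqslant2\max_i\Pr(Z_i=1)$.
\item[(b)] If the law of $(Z_i,Z_j,|Z|)$ is the same for all $i\neq j$, then $\kappa(Z)\leqslant1/(n-1)$.
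\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $a\perp\mathbf{1}$ be a unit vector. Let $\bfx$ have $m$ zeros, with $0<m<n$, and put $w=\sum_{x_i=0}a_i$. Then
$$
\langle a,u(\bfx)\rangle^2=\frac{nw^2}{m(n-m)}=\frac{w^2}{m}+\frac mn\langle a,u(\bfx)\rangle^2\leqslant\sum_{i:\,x_i=0}\Big(a_i^2+\frac1n\Big).
$$
Taking expectations gives the first bound. The second follows from $u(\mathbf{1}-\bfx)=-u(\bfx)$.

(b) The matrix $\E\,u(Z)u(Z)^\top$ is permutation invariant, annihilates $\mathbf{1}$, and has trace at most $1$.
\end{proof}

For the converse we localize the number of working components. A state $\bfx\neq\mathbf{0},\mathbf{1}$, or its level, has \emph{scale} $r\geqslant1$ if $2^{-r-1}<\min(p,1-p)\leqslant2^{-r}$, where $p=|\bfx|/n$. Let $Z^{(r)}$ equal $Z$ when $Z$ has scale $r$, and $\mathbf{0}$ otherwise.

\begin{lemma}\label{lem:scale}
If $0<\lambda\leqslant1$ and $\kappa(Z^{(r)})\leqslant\lambda$ for all $r$, then $\kappa(Z)\leqslant C\lambda\log(2/\lambda)$.
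\end{lemma}

\begin{proof}
If two states have proportions $0<p\leqslant p'\leqslant1/2$ of ones, then
$$
|\rho|\leqslant\frac{p(1-p')}{\sqrt{p(1-p)p'(1-p')}}\leqslant\sqrt{p/p'}.
$$
Complementing a state only changes the sign of $\rho$. So states of scales $r$ and $r'$ satisfy $|\rho|\leqslant2^{(1-|r-r'|)/2}$.

By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dual}
\kappa(Z)=\max\big\{\|\E[g(Z)u(Z)]\|^2:\E\,g(Z)^2\leqslant1\big\}.
\end{equation}
Let $g_r$ be the restriction of such a function $g$ to scale $r$. Then
$$
\big|\big\langle\E[g_r(Z)u(Z)],\E[g_{r'}(Z)u(Z)]\big\rangle\big|
\leqslant\|g_r(Z)\|_2\,\|g_{r'}(Z)\|_2\,\min\big(\lambda,2^{(1-|r-r'|)/2}\big).
$$
Summing gives $\kappa(Z)\leqslant\sum_{i\in\mathbb{Z}}\min(\lambda,2^{(1-|i|)/2})\leqslant C\lambda\log(2/\lambda)$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every random state $Z$ with $\kappa=\kappa(Z)>0$,
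$$
\frac{c\,\kappa^2}{\log^2(2/\kappa)}-\frac Cn\;\leqslant\;\max_{\phi\in\Phi_n}\Delta_\phi(Z)\;\leqslant\;\kappa .
$$
Hence, for any sequence of distributions and times, the mean square error of \eqref{eq:1} tends to zero uniformly over $\Phi_n$ as $n\to\infty$ if and only if $\kappa(\bchi(t))\to0$.
\end{theorem}

\begin{proof}
Only the lower bound needs proof. Let $\lambda=\max_r\kappa(Z^{(r)})$. Lemma~\ref{lem:scale} gives $\kappa\leqslant C\lambda\log(2/\lambda)\leqslant C\sqrt\lambda$, and hence $\lambda\geqslant c\kappa/\log(2/\kappa)$.

Write $p=|Z|/n$ and $p'=|Z'|/n$. Replacing $Z$ by $\mathbf{1}-Z$ and $\phi$ by its dual $1-\phi(\mathbf{1}-\bfx)$ changes neither $\kappa$ nor $\Delta$. We may therefore assume that, for some $m=2^r$ with $2\leqslant m\leqslant n$, the event $E=\{1/(2m)<1-p\leqslant1/m\}$ satisfies
$$
\lambda_{\max}\big(\E[u(Z)u(Z)^\top;E]\big)\geqslant\lambda/2 .
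$$

Let $A$ be the set of components obtained in $m$ independent uniform draws, and let $Y=\Pr(Z_i=1\text{ for all }i\in A\mid A)$. Then $\E Y=\E p^m$ and
$$
\E Y^2=\E\big(\langle Z,Z'\rangle/n\big)^m=\E\Big(pp'+\sqrt{p(1-p)p'(1-p')}\,\rho(Z,Z')\Big)^m .
$$
The binomial theorem yields
$$
\Var Y=\sum_{i=1}^m\binom mi\Big\|\E\big[p^{m-i}(p(1-p))^{i/2}\,u(Z)^{\otimes i}\big]\Big\|^2 .
$$
On $E$ we have $p^{m-1}(1-p)\geqslant1/(2em)$. The term $i=2$ thus gives $\Var Y\geqslant\lambda^2/(64e^2)$.

Next we remove the fluctuations of $|A|$. Let $g(h)$ be the probability that the first $h$ components in an independent uniform ordering all work, so that $\E[Y\mid|A|]=g(|A|)$. The difference $g(h)-g(h+1)$ is the probability that exactly one of the first $h+1$ components has failed and that it comes last. It is at most $1/(h+1)$. If $m-1$ of the draws contain $h$ distinct components, the conditional variance of $g(|A|)$ is therefore at most $(h/n)(h+1)^{-2}$. Each of the first $m/2$ draws is new with conditional probability at least $1/2$. So $h$ dominates a binomial variable with parameters $m/2$ and $1/2$, and $\E[1/(h+1)]\leqslant4/m$. The Efron--Stein inequality gives
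$$
\Var g(|A|)\leqslant\frac mn\,\E\frac1{h+1}\leqslant\frac4n .
$$

Given $|A|=h$, the set $A$ is uniform. Hence, for some $h$, the series structure $\psi(\bfx)=x_1\cdots x_h$ satisfies
$$
\Delta_\psi(Z)=\Var(Y\mid|A|=h)\geqslant\frac{\lambda^2}{64e^2}-\frac4n .
$$
If $h=n$, then $\psi$ is coherent. Otherwise $\phi(\bfx)=\psi(\bfx)\max_{i>h}x_i$ is coherent and differs from $\psi$ at a single state of level $h$. Then $\Delta_{\psi-\phi}(Z)\leqslant1/\binom nh\leqslant1/n$, so $\Delta_\phi(Z)\geqslant\Delta_\psi(Z)/2-1/n$.
\end{proof}

\section{Representations valid for every system}

From now on $F$ has \emph{no ties}, that is, the lifetimes are almost surely distinct. We let $n\to\infty$ through an infinite set of integers, with one $F$ and one $\phi$ for each $n$.

For an allocation $\sigma$, let $D_1$, $D_2$, $D_3$ be the absolute errors in \eqref{eq:1}, \eqref{eq:2}, \eqref{eq:3}, each with the supremum taken over all $t$ or all $k$. We say that identity ($i$) \emph{holds for almost all allocations} if $\E_\sigma D_i\to0$. Equivalently, for each $\varepsilon>0$, the proportion of allocations with $D_i>\varepsilon$ tends to zero.

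Let $\xi_k\in\{0,1\}^n$ be the indicator vector of the $k$ components that live longest. Its law is the restriction to level $k$ of the relative quality function $q$ of \cite{MM11}. We have $\bchi(t)=\xi_K$ with the random index $K=|\bchi(t)|$, and
\begin{equation}\label{eq:D}
D_2=\max_k\big|\E\,\phi(\sigma\xi_k)-\phi_k\big|,\qquad D_3\leqslant D_1+D_2 .
\end{equation}
The inequality holds because the right-hand sides of \eqref{eq:3} and \eqref{eq:1} differ by $\E\sum_{k>n-K}(\Pr(T=X_{k:n})-s_k)$.

The first lemma turns pointwise bounds into uniform ones. The second deals with the random index.

\begin{lemma}\label{lem:unif}
Let $0<v\leqslant1$. If $\Delta_\phi(\xi_K)\leqslant v$ for every random index $K$, then $\E_\sigma D_i\leqslant6v^{1/3}$ for $i=1,2,3$.
\end{lemma}

\begin{proof}
Split the time axis into at most $m$ intervals, on each of which $\Gb$ varies by at most $1/m$. On such an interval the monotone function $\Fb_\sigma$ lies between its values, or one-sided limits, at the two ends. These have variance at most $v$. Thus $D_1$ is at most $1/m$ plus the largest absolute value of $2m$ centered variables of variance at most $v$. So $\E_\sigma D_1\leqslant1/m+\sqrt{2mv}$, which is at most $3v^{1/3}$ for $m=\lceil v^{-1/3}\rceil$. The same argument applies to $k\mapsto\E\,\phi(\sigma\xi_k)$, and \eqref{eq:D} completes the proof.
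\end{proof}

\begin{lemma}\label{lem:random}
Let $0<\lambda\leqslant1$, and let $K$ be a random index, possibly dependent on the lifetimes. If $\kappa(\xi_k)\leqslant\lambda$ for every possible value $k$ of $K$, then $\kappa(\xi_K)\leqslant C\sqrt\lambda\,\log(2/\lambda)$.
\end{lemma}

\begin{proof}
Put $\ell_k=\log(k/(n-k))$ for $0<k<n$. The states $\xi_k$ are nested, so $\rho(\xi_k,\xi_l)=e^{-|\ell_k-\ell_l|/2}$ and $\|u(\xi_k)-u(\xi_l)\|^2\leqslant|\ell_k-\ell_l|$. For the levels of scale $r$, the numbers $\ell_k$ lie in two intervals of length at most $\log3$. Divide the possible values of $K$ of that scale into at most $C/\sqrt\lambda$ groups on which $\ell_k$ varies by at most $\sqrt\lambda$. Let $R$ contain one value from each group. For every unit vector $a$,
$$
\big\langle a,u\big(\xi_K^{(r)}\big)\big\rangle^2\leqslant2\sqrt\lambda+2\sum_{k\in R}\langle a,u(\xi_k)\rangle^2 .
$$
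Hence $\kappa(\xi_K^{(r)})\leqslant\min(1,C\sqrt\lambda)$, and Lemma~\ref{lem:scale} applies.
\end{proof}

\begin{theorem}\label{thm:all}
For a sequence of distributions without ties, the following are equivalent.
\begin{enumerate}
\item[(i)] $\max_k\kappa(\xi_k)\to0$.
\item[(ii)] For every sequence of coherent systems, \eqref{eq:1}, \eqref{eq:2}, and \eqref{eq:3} hold for almost all allocations.
\item[(iii)] For every sequence of coherent systems, \eqref{eq:2} holds for almost all allocations.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) Combine Lemma~\ref{lem:random}, Theorem~\ref{thm:upper}, and Lemma~\ref{lem:unif}.

(ii)$\Rightarrow$(iii) This is immediate.

(iii)$\Rightarrow$(i) By \eqref{eq:D}, $\Delta_\phi(\xi_k)\leqslant\E_\sigma D_2$ for all $k$. Apply Theorem~\ref{thm:lower} at a level where $\kappa(\xi_k)$ is largest.
\end{proof}

\begin{remark}
Condition (i) concerns only the order of the failures, yet it implies \eqref{eq:1} at all times. The exact identities behave differently. Let the lifetimes be a uniform permutation of $1,\ldots,n$, all doubled when component $1$ fails first. Then \eqref{eq:2} is exact for every system, but $\bchi(3/2)$ is not exchangeable, so \eqref{eq:1} is not exact for every system \cite{MMW11}.
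\end{remark}

\section{Representations valid for every unpredictable distribution}

Condition (i) of Theorem~\ref{thm:all} fails in simple cases. One of them, as the proof of Theorem~\ref{thm:robust} shows, is the \emph{two-rate model}: the lifetimes are independent and exponential, $\lfloor n/2\rfloor$ of them with rate $1$ and the others with rate $2$. We now determine the systems for which the three identities survive such heterogeneity. For $0<\delta<1/2$, put $B_\delta=\{k:\delta n\leqslant k\leqslant(1-\delta)n\}$.

\begin{definition}\label{def:unp}
A sequence of distributions without ties is \emph{unpredictable} if
\begin{gather}
\lim_{\delta\to0}\,\limsup_{n\to\infty}\,\max_{k\notin B_\delta}\kappa(\xi_k)=0,\tag{U1}\\
\lim_{\eta\to0}\,\limsup_{n\to\infty}\,\max_{\bfy:\,|\bfy|\in B_\delta}\Pr\big(|\xi_{|\bfy|}-\bfy|\leqslant\eta n\big)=0\quad\text{for every }\delta.\tag{U2}
\end{gather}
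A sequence of coherent systems is \emph{robust} if, under every unpredictable sequence of distributions, \eqref{eq:1}, \eqref{eq:2}, and \eqref{eq:3} hold for almost all allocations.
\end{definition}

By Proposition~\ref{prop:kappa}, (U1) holds if no component is likely to be among the very first or the very last to fail. Condition (U2) says that, at intermediate stages, the set of survivors cannot be guessed almost exactly.

We say that the components have \emph{comparable hazards} if there is a constant $L$, independent of $n$, with the following property. Given the ordered list of the components that have failed, each of the $r$ survivors is the next to fail with probability between $1/(Lr)$ and $L/r$. This holds whenever the conditional hazard rates of any two survivors, given the history, are within a factor $L$ of each other. The rates may otherwise depend in any way on time, on earlier failures, and on a random environment. The two-rate model is an example with $L=2$.

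\begin{proposition}\label{prop:haz}
Every sequence of distributions without ties and with comparable hazards is unpredictable.
\end{proposition}

\begin{proof}
A given component is among the first $n-k$ to fail with probability at most $L(n-k)/k$. It is among the last $k$ with probability at most
$$
\prod_{r=k+1}^n\Big(1-\frac1{Lr}\Big)\leqslant\Big(\frac{k+1}{n+1}\Big)^{1/L}.
$$
Proposition~\ref{prop:kappa}(a) now gives (U1).

Let $|\bfy|\in B_\delta$. Each of the first $\lfloor\delta n/2\rfloor$ failures occurs in the support of $\bfy$ with conditional probability at least $\delta/(2L)$. So $|\xi_{|\bfy|}-\bfy|$ dominates a binomial variable with these parameters. The probability in (U2) thus tends to zero uniformly when $\eta<\delta^2/(4L)$.
\end{proof}

We need two estimates for the kernels $Q_j$, proved in Appendix~\ref{app:ker}. Decay estimates related to (b) appear in \cite{BKLM21}.

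\begin{lemma}\label{lem:ker}
\begin{enumerate}
\item[(a)] For fixed $j$ and $\delta$, we have $Q_j(\bfx,\bfy)=\rho(\bfx,\bfy)^j+o(1)$, uniformly for $|\bfx|,|\bfy|\in B_\delta$.
\item[(b)] If $\eta n\leqslant|\bfx-\bfy|\leqslant(1-\eta)n$ and $m\leqslant\min(j,\eta n/4)$ is a positive integer, then $|Q_j(\bfx,\bfy)|\leqslant(1-\eta/2)^{m/2}$.
\end{enumerate}
\end{lemma}

The following theorem shows that robustness is decided by a single distribution.

\begin{theorem}\label{thm:robust}
For a sequence of coherent systems, the following are equivalent.
\begin{enumerate}
\item[(i)] The sequence is robust.
\item[(ii)] In the two-rate model, \eqref{eq:2} holds for almost all allocations.
\item[(iii)] For every $j\geqslant1$ and every $\delta$, we have $\max_{k\in B_\delta}W_j(k)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) This follows from Proposition~\ref{prop:haz}.

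(ii)$\Rightarrow$(iii) Suppose that $W_j(k)\geqslant\varepsilon>0$ along a subsequence on which $k/n\to p\in(0,1)$. Define $\theta\in(0,1)$ by $\theta+\theta^2=2p$. By the Glivenko--Cantelli theorem, the proportions of the two types that work in $\xi_k$ tend in probability to $\theta$ and $\theta^2$. Let $a$ have coordinates $n^{-1/2}$ on the first type and $-n^{-1/2}$ on the second. Then $\langle a,u(\xi_k)\rangle$ tends in probability to
$$
\alpha=\frac{\theta-\theta^2}{2\sqrt{p(1-p)}}>0 .
$$
By Lemma~\ref{lem:ker}(a),
$$
\|\E\,v_j(\xi_k)\|^2=\E\,Q_j(\xi_k,\xi_k')=\big\|\E\,u(\xi_k)^{\otimes j}\big\|^2+o(1)\geqslant\alpha^{2j}+o(1).
$$
Now \eqref{eq:var} gives $\E_\sigma D_2\geqslant\Delta_\phi(\xi_k)\geqslant\varepsilon\alpha^{2j}+o(1)$, contrary to (ii).

(iii)$\Rightarrow$(i) Fix an unpredictable sequence. By Lemma~\ref{lem:unif}, it suffices to show that $\Delta_\phi(\xi_K)\to0$ uniformly over all random indices $K$.

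Let $Z$ equal $\xi_K$ when $K\in B_\delta$ and $\mathbf{0}$ otherwise, and let $\widetilde Z=\xi_K-Z$. Since $\phi(\mathbf{0})=0$, we have $\phi(\sigma\xi_K)=\phi(\sigma Z)+\phi(\sigma\widetilde Z)$. Theorem~\ref{thm:upper} therefore gives
$$
\Delta_\phi(\xi_K)\leqslant2\Delta_\phi(Z)+2\kappa(\widetilde Z).
$$
The state $\widetilde Z$ is of the form $\xi_{\widetilde K}$ with $\widetilde K\notin B_\delta$. By (U1) and Lemma~\ref{lem:random}, $\limsup_n\sup_K\kappa(\widetilde Z)$ tends to zero with $\delta$.

It remains to treat $\Delta_\phi(Z)=\E\,\Gamma_\phi(Z,Z')$ for fixed $\delta$. Only pairs with both levels in $B_\delta$ contribute. For those with $\eta n\leqslant|Z-Z'|\leqslant(1-\eta)n$ we use \eqref{eq:cov} and Lemma~\ref{lem:ker}(b). For the others, $Z$ is within distance $\eta n$ of $\bfy=Z'$ or of $\bfy=\mathbf{1}-Z'$. In that case $|\xi_K-\xi_{|\bfy|}|=\big|K-|\bfy|\big|\leqslant\eta n$, so $|\xi_{|\bfy|}-\bfy|\leqslant2\eta n$. For $n\geqslant4m/\eta$ we obtain
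$$
\Delta_\phi(Z)\leqslant\sum_{1\leqslant j<m}\max_{k\in B_\delta}W_j(k)+\Big(1-\frac\eta2\Big)^{m/2}+2\max_{|\bfy|\in B_\delta}\Pr\big(|\xi_{|\bfy|}-\bfy|\leqslant2\eta n\big).
$$
The right-hand side does not depend on $K$. Let $n\to\infty$, then $m\to\infty$, and then $\eta\to0$.
\end{proof}

Unpredictability is also necessary, in the following sense.

\begin{proposition}\label{prop:max}
If a sequence of distributions without ties is not unpredictable, then there is a robust sequence of systems for which $\E_\sigma D_2$ does not tend to zero under it.
\end{proposition}

\begin{proof}
It suffices to construct the systems along a subsequence, because series systems can be used for the other values of $n$. Given a Boolean function $g$ on a level $0<k<n$, extend it to $\widehat g$ by $0$ below that level and $1$ above it. The function $\widehat g$ is nondecreasing, and it depends on $x_i$ unless $g=1-x_i$.

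Suppose (U1) fails. Along a subsequence there are levels with $\min(k,n-k)=o(n)$ and $\kappa(\xi_k)$ bounded away from zero. Theorem~\ref{thm:lower} provides $\phi\in\Phi_n$ with $\Delta_\phi(\xi_k)$ bounded away from zero. Let $g$ be its restriction to level $k$. If $g=1-x_i$, monotonicity would make $\phi$ the indicator of $\sum_{l\neq i}x_l\geqslant k$, which is not coherent. Hence $\widehat g$ is coherent. It satisfies Theorem~\ref{thm:robust}(iii), and $\Delta_{\widehat g}(\xi_k)=\Delta_\phi(\xi_k)$.

Suppose (U2) fails. Along a subsequence there are states $\bfy$ of level $k\in B_\delta$ and numbers $\eta_n\to0$ such that $\Pr(|\xi_k-\bfy|\leqslant\eta_nn)\geqslant\varepsilon>0$. Choose even integers $m\to\infty$ with $m\eta_n\to0$ and $m^2=o(n)$. Let $g$ be the parity of $x_1+\cdots+x_m$ on level $k$, so that $\widehat g$ is coherent for large $n$. Comparing sampling with and without replacement, we get, uniformly on level $k$,
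$$
\Gamma_{\widehat g}(\bfx,\bfx')=\tfrac14\big(1-2|\bfx-\bfx'|/n\big)^m+o(1).
$$
Thus $\Delta_{\widehat g}(\xi_k)\geqslant\varepsilon^2/4+o(1)$. In the two-rate model, the same formula and (U2) give $\Delta_{\widehat g}(\xi_k)\to0$, and no other level contributes to $D_2$. The sequence is therefore robust by Theorem~\ref{thm:robust}(ii).
\end{proof}

We now express robustness through familiar quantities. Let $I_i(p)$ be the \emph{Birnbaum importance} of position $i$, that is, the probability that changing $x_i$ changes $\phi(\bfx)$ when the other components work independently with probability $p$. We call the signatures of a sequence of systems \emph{diffuse} if, for every $\delta$,
$$
\max_{k\in B_\delta}\sum_{|i-k|\leqslant\sqrt n}s_i\to0 .
$$

Let $U$ have independent Bernoulli$(p)$ coordinates, and obtain $V$ by resampling each coordinate independently with probability $1/2$. Put $\Lambda(p)=\Cov(\phi(U),\phi(V))$ and $M(p)=p(1-p)\sum_iI_i(p)^2$. For nondecreasing Boolean $\phi$,
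\begin{equation}\label{eq:bks}
\tfrac12M(p)\leqslant\Lambda(p)\leqslant(6e+1)\,M(p)^{\nu(p)},
\end{equation}
where $\nu$ is a positive continuous function on $(0,1)$ that does not depend on $n$ or $\phi$. The upper bound is \cite[Thm.~7]{KK13}. The lower bound is the term of degree one in the Fourier expansion of $\Lambda(p)$, all of whose terms are nonnegative.

\begin{theorem}\label{thm:birn}
For a sequence of coherent systems, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sum_iI_i(p)^2\to0$ uniformly on compact subsets of $(0,1)$.
\item[(ii)] The signatures are diffuse and the sequence is robust.
\end{enumerate}
If each structure function is invariant under a transitive group of permutations of the positions, then (i) and (ii) hold as soon as the signatures are diffuse.
\end{theorem}

\begin{proof}
All estimates are uniform for $p$ in a compact subset of $(0,1)$, on which the constants may depend. Differentiating the reliability polynomial in two ways gives
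$$
\sum_iI_i(p)=n\sum_{k=0}^{n-1}s_{n-k}\binom{n-1}{k}p^k(1-p)^{n-1-k}.
$$
The binomial probabilities are at least $c/\sqrt n$ for $|k-np|\leqslant2\sqrt n$, and at most $Cn^{-1/2}e^{-c(k-np)^2/n}$ for all $k$. Hence the signatures are diffuse if and only if $\sum_iI_i(p)=o(\sqrt n)$ uniformly on compact sets. We have $(\sum_iI_i)^2\leqslant n\sum_iI_i^2$, with equality for transitive systems. So (i) implies diffuseness, and is equivalent to it in the transitive case.

It remains to show that, for diffuse signatures, (i) is equivalent to robustness. Let $k=\lfloor np\rfloor$. Turn $U$ into a state $\widetilde U$ of level $k$ by switching a uniformly chosen set of ones if $|U|>k$, or of zeros if $|U|<k$. Define $\widetilde V$ in the same way. Given $|U|$, the states $U$ and $\widetilde U$ are comparable and uniform on their levels. Since $|U|-k$ is of order $\sqrt n$, diffuseness gives
$$
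\Pr\big(\phi(U)\neq\phi(\widetilde U)\big)=\E\big|\phi_{|U|}-\phi_k\big|=o(1),
$$
and likewise for $V$.

The law of $(\widetilde U,\widetilde V)$ is permutation invariant. In probability, $\rho(\widetilde U,\widetilde V)=1/2+o(1)$ and $|\widetilde U-\widetilde V|/n=p(1-p)+o(1)$. By \eqref{eq:cov} and both parts of Lemma~\ref{lem:ker},
$$
\Lambda(p)=\E\,\Gamma_\phi(\widetilde U,\widetilde V)+o(1)=\sum_{j\geqslant1}2^{-j}\,W_j(k)+o(1).
$$
By Theorem~\ref{thm:robust}, robustness is thus equivalent to $\Lambda\to0$ uniformly on compact sets. By \eqref{eq:bks}, this is (i).
\end{proof}

\begin{corollary}\label{cor:main}
Assume that the lifetimes have no ties and comparable hazards or, more generally, that their distributions are unpredictable. Then \eqref{eq:1}, \eqref{eq:2}, and \eqref{eq:3} hold for almost all allocations in each of the following cases.
\begin{enumerate}
\item[(a)] The systems have transitive symmetry groups and $\max_ks_k=o(n^{-1/2})$.
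\item[(b)] For every $\delta>0$, we have $\sum_{k>\delta n}s_k\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a) the signatures are diffuse, and Theorem~\ref{thm:birn} applies. In case (b) we have $W_j(k)\leqslant\phi_k\leqslant\sum_{i>\delta n}s_i$ for $k\in B_\delta$, and Theorem~\ref{thm:robust} applies.
\end{proof}

\begin{remark}
The comparison theorem of \cite{KMS99} for the usual stochastic order carries over. If two robust sequences have stochastically ordered signatures, then their functions $\Gb$ are ordered. Under any unpredictable sequence of distributions, their reliability functions are therefore ordered, up to an error tending to zero uniformly in time, for almost all pairs of allocations.
\end{remark}

We close with two standard families of robust systems and an example showing that both assumptions in Corollary~\ref{cor:main}(a) are needed.

\begin{example}
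A consecutive $r$-out-of-$n$:F system fails when $r$ consecutive components in a line have failed. These systems are robust for every choice of $r=r(n)$. To see this, fix $\lfloor n/r\rfloor$ disjoint blocks of length $r$. If position $i$ is pivotal, the other components in some window of length $r$ containing $i$ have failed, and no block disjoint from that window has failed entirely. With $w=(1-p)^r$, we get
$$
I_i(p)\leqslant\frac{e^3r}{1-p}\,w\,e^{-wn/r}\leqslant\frac{e^3}{1-p}\,\min\Big(\frac{r^2}n,\;r(1-p)^r\Big).
$$
Considering $r\leqslant\log^2n$ and $r>\log^2n$ separately gives condition (i) of Theorem~\ref{thm:birn}.
\end{example}

\begin{example}
Take as components the edges of the grid $[0,m+1]\times[0,m]$, except the vertical edges on its left and right sides. The system works if a path of working edges joins these two sides. This network is robust, by the exploration argument of \cite{BKS99}, which we recall.

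Choose an interior column uniformly and explore the working clusters of its vertices. This determines $\phi$. For $p\leqslant1/2$ and any $R$, a given edge is inspected with probability at most $\beta=(2R+2)/m+2\pi_R$. Here $\pi_R$ is the probability that the cluster of the origin in $\mathbb{Z}^2$ reaches distance $R$ at $p=1/2$, and $\pi_R\to0$ by Harris' theorem \cite{Har60}. For every unit vector $a$, orthogonality of martingale increments gives
$$
p(1-p)\sum_ia_iI_i(p)=\E\Big[\phi(U)\sum_{i\text{ inspected}}a_i(U_i-p)\Big]\leqslant\sqrt{\beta p(1-p)}.
$$
Hence $M(p)\leqslant\beta$. Planar duality gives $M(1-p)=M(p)$, so Theorem~\ref{thm:birn} applies.
\end{example}

\begin{example}\label{ex:sharp}
Let $n=2m$ with $m=2r+1$, and connect in series two majority systems of $m$ components each. The symmetry group is transitive, and
$$
s_k\leqslant2\binom{k-1}{r}\binom{n-k}{r}\Big/\binom nm=O(n^{-1/2}).
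$$
Consider the two-rate model at the time $t$ for which $\theta=e^{-t}$ satisfies $\theta+\theta^2=1$. Under a uniform allocation, the first block receives $m/2+N_n\sqrt{m/8}$ components of rate $1$, where $N_n$ converges in law to a standard normal variable $N$. Given the allocation, the numbers of working components in the two blocks are independent, with means $m/2\pm\theta^3N_n\sqrt{m/8}$ and variance $m\theta^3$. So $\Fb_\sigma(t)$ converges in law to
$$
\Psi\big(N\sqrt{\theta^3/8}\big)\,\Psi\big(-N\sqrt{\theta^3/8}\big),
$$
where $\Psi$ is the standard normal c.d.f. This limit is not constant, so $\E_\sigma D_1$ does not tend to zero, even though the components are independent.

Transitivity cannot simply be dropped either. The system $x_1\max_{i>1}x_i$ has $s_k\leqslant2/n$ and $I_1(p)\to1$, so it is not robust by Theorem~\ref{thm:birn}.
\end{example}

\appendix

\section{}\label{app:key}

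We prove Lemma~\ref{lem:key}. Applying \eqref{eq:dual} to each coordinate of a vector-valued map $z$ gives
\begin{equation}\label{eq:base}
\big\|\E[u(Z)\otimes z(Z)]\big\|^2\leqslant\kappa(Z)\,\E\|z(Z)\|^2 .
\end{equation}
We will recover $v_j$ from $u\otimes v_j$ and $u\otimes v_{j-1}$ by two contractions that do not depend on the level. The use of products of kernels is in the spirit of Delsarte's method \cite{Del73}.

\emph{The recurrence on one level.} Fix $0<k<n$, and put $k'=n-k$ and $k_0=\min(k,k')$. On level $k$, the kernels $Q_0,\ldots,Q_{k_0}$ are the spherical functions of the Johnson scheme. They are Hahn polynomials in $|\bfx-\bfy|/2$ and satisfy
\begin{equation}\label{eq:rec}
Q_1Q_j=\beta_jQ_{j+1}+\alpha_jQ_j+\gamma_jQ_{j-1},\qquad\alpha_j+\beta_j+\gamma_j=1,
\end{equation}
where $\gamma_0=\beta_{k_0}=0$ and
$$
\beta_j=\frac{n\,(n-j+1)(k-j)(k'-j)}{kk'\,(n-2j+1)(n-2j)},\qquad0\leqslant j<k_0
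$$
(see \cite[Section~4.2]{Del73} and \cite[Section~9.5]{KLS10}). The kernels are orthogonal and $Q_j^2$ has mean $1/d_j$. Computing the mean of $Q_1Q_{j-1}Q_j$ in two ways gives $d_j\gamma_j=d_{j-1}\beta_{j-1}$.

We claim that
\begin{equation}\label{eq:three}
\alpha_j+3\beta_{j-1}\geqslant1,\qquad1\leqslant j\leqslant k_0 .
\end{equation}
Put $N=n-2j$. First,
$$
\frac{\gamma_j}{\beta_{j-1}}=\frac{d_{j-1}}{d_j}=\frac{j\,(N+3)}{(n-j+2)(N+1)}\leqslant\frac{N+3}{N+1}.
$$
Next, if $j<k_0$, put $y=(k-j)(k'-j)\leqslant N^2/4$. Then
$$
\frac{\beta_j}{\beta_{j-1}}\leqslant\frac{y}{y+N+1}\cdot\frac{(N+3)(N+2)}{(N+1)N}\leqslant\frac{N(N+3)}{(N+1)(N+2)}.
$$
The final bound also holds for $j=k_0$. Adding, we get $(\beta_j+\gamma_j)/\beta_{j-1}\leqslant2(N+3)/(N+2)\leqslant3$, which proves \eqref{eq:three}.

\emph{Two contractions.} Let $1\leqslant j\leqslant n/2$ and $i\in\{j-1,j\}$. The module $\R^n\otimes H_i$ is induced from the restriction of $H_i$ to $\Sym_{n-1}$. By the branching rule \cite{Jam78}, it contains $H_j$ once if $i=j-1$, and at most twice if $i=j$. Since $\R^n\otimes H_i\cong H_i\oplus(H_1\otimes H_i)$, the module $H_1\otimes H_i$ contains $H_j$ at most once. Let $J_i\colon H_1\otimes H_i\to H_j$ be the orthogonal projection onto this copy, followed by an equivariant isometry onto $H_j$. If there is no such copy, let $J_i=0$.

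Let $|\bfx|=k$ with $j\leqslant k_0$. By Frobenius reciprocity, the vectors of $H_j$ fixed by the stabilizer of $\bfx$ are the multiples of $v_j(\bfx)$. By equivariance there are real numbers $c_i(k)$ such that
$$
J_i\big(u(\bfx)\otimes v_i(\bfx)\big)=c_i(k)\,v_j(\bfx).
$$
For $\bfx,\bfy$ on level $k$, the product $Q_1Q_i$ is the inner product of $u(\bfx)\otimes v_i(\bfx)$ and $u(\bfy)\otimes v_i(\bfy)$. The copy of $H_j$ contributes $c_i(k)^2Q_j(\bfx,\bfy)$ to it. Its orthogonal complement contributes a function of $\bfy$ with no component in $H_j$. Comparing with \eqref{eq:rec}, we find $c_j(k)^2=\alpha_j$ and $c_{j-1}(k)^2=\beta_{j-1}$.

\emph{Conclusion.} We may assume that $w(\bfx)=0$ whenever $v_j(\bfx)=0$, and ignore such states. On the remaining levels, $\zeta=c_j^2+3c_{j-1}^2\geqslant1$ by \eqref{eq:three}, and
$$
v_j\otimes w=(J_j\otimes\mathrm{id})\Big(u\otimes v_j\otimes\frac{c_jw}\zeta\Big)+(J_{j-1}\otimes\mathrm{id})\Big(u\otimes v_{j-1}\otimes\frac{3c_{j-1}w}\zeta\Big).
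$$
Evaluate at $Z$ and take expectations. By \eqref{eq:base} and the Cauchy--Schwarz inequality,
\begin{align*}
\|\E[v_j\otimes w]\|&\leqslant\sqrt{\kappa(Z)}\,\bigg[\Big(\E\frac{c_j^2\|w\|^2}{\zeta^2}\Big)^{1/2}+\sqrt3\,\Big(\E\frac{3c_{j-1}^2\|w\|^2}{\zeta^2}\Big)^{1/2}\bigg]\\
&\leqslant2\sqrt{\kappa(Z)}\,\Big(\E\frac{\|w\|^2}{\zeta}\Big)^{1/2}\leqslant2\sqrt{\kappa(Z)\,\E\|w\|^2}.
\end{align*}

\section{}\label{app:ker}

We prove Lemma~\ref{lem:ker}. Here $a,b,c,d$ are the numbers of coordinates at which $(x_i,y_i)$ equals $(1,1)$, $(1,0)$, $(0,1)$, $(0,0)$. Put $k=a+b$, $l=a+c$, and $P=k(n-k)\,l(n-l)$. We may assume $1\leqslant j\leqslant\min(k,n-k,l,n-l)$, since $Q_0=1$ and $Q_j=0$ for larger $j$. Define
$$
N_j(\bfx,\bfy)=2^{-j}\sum_{i_1,\ldots,i_{2j}\text{ distinct}}\ \prod_{r=1}^j(x_{i_{2r-1}}-x_{i_{2r}})(y_{i_{2r-1}}-y_{i_{2r}}).
$$
Schur orthogonality, applied to a spanning polynomial of $H_j$, gives
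$$
Q_j(\bfx,\bfy)=\frac{N_j(\bfx,\bfy)}{\sqrt{N_j(\bfx,\bfx)\,N_j(\bfy,\bfy)}},\qquad N_j(\bfx,\bfx)=\prod_{r=0}^{j-1}(k-r)(n-k-r).
$$
Regard $Q_j$ as a function of $(a,b,c,d)$. Summing first over $(i_1,i_2)$, we obtain
\begin{equation}\label{eq:step}
Q_j(a,b,c,d)=\frac{ad}{\sqrt P}\,Q_{j-1}(a-1,b,c,d-1)-\frac{bc}{\sqrt P}\,Q_{j-1}(a,b-1,c-1,d),
\end{equation}
where a term with zero coefficient is omitted.

Let $\tau=(ad+bc)/\sqrt P$ and $z=(b+c)/n$. Both $k(n-k)$ and $l(n-l)$ lie between $ad+bc$ and $n^2/4$, and their sum is $2(ad+bc)+z(1-z)n^2$. The larger one therefore exceeds $ad+bc$ by at least $z(1-z)n^2/2$. It follows that
\begin{equation}\label{eq:tau}
\tau^2\leqslant1-2z(1-z).
\end{equation}

(a) The coefficients $ad/\sqrt P$ and $bc/\sqrt P$ lie in $[0,1]$, and their difference is $\rho(\bfx,\bfy)$. If $k,l\in B_\delta$, deleting two coordinates changes $\rho$ by $O(1/n)$, with a constant depending on $\delta$. Induction on $j$ in \eqref{eq:step} gives the claim.

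(b) Apply \eqref{eq:step} $m$ times. At most $2m\leqslant\eta n/2$ coordinates are deleted, so every pair that arises has $\eta/2\leqslant z\leqslant1-\eta/2$. By \eqref{eq:tau}, each step contributes a factor of at most $(1-\eta/2)^{1/2}$. The remaining kernels satisfy $|Q_{j-m}|\leqslant1$.

\end{document}
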